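# How accurate must the pilot be? Stalling of simultaneous spline Fisher scoring in a two-covariate single-index model

Claude

*Autonomous unpublished manuscript*

Wang and Cao (2018) fit generalized partially linear single-index models by Fisher scoring on the index and the spline coefficients together, and note that no root-$n$ consistent pilot is required. We determine how far the pilot can be weakened in the submodel with identity link, Gaussian errors, two index covariates and no linear part. We assume a smooth regression function, a smooth design on the open disc, and an undersmoothed spline with about $n^\nu$ knots, where $\nu<1/5$ and $1/\nu$ is not an odd integer. We also impose nondegeneracy conditions, which are verified in an explicit example. For starting values near the truth there is an explicit threshold $a^*>0$. If the pilot error is $n^{-a}$, the iterates become efficient in $O(\log\log n)$ steps when $a>a^*$. When $a<a^*$ they need polynomially many steps, and we find the number up to a constant factor. For cubic splines with the knot formula of Wang and Cao, $a^*=1/112$, and a pilot of fixed accuracy needs $n^{1/8-o(1)}$ steps. Refitting the spline before each step removes the stall.

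*Keywords:* Fisher scoring; iteration complexity; loss of derivatives; polynomial splines; single-index model; variable projection

## 1. Introduction

The generalized partially linear single-index model (GPLSIM) of Carroll *et al.* [3] lets a transformed mean depend linearly on some covariates and through an unknown function of one linear combination of the others. Only a univariate function has to be smoothed, and the coefficients can be estimated at the parametric rate. The estimators are not explicit, however, and must be computed iteratively from a pilot value.

Splines reduce this computation to a parametric fit; see [16] and [14]. Wang and Cao [13] let the number of knots grow and update all coefficients simultaneously by Fisher scoring. They report convergence in a few steps, and they count the absence of a root-$n$ consistent pilot among their contributions. Their theorems concern the maximizer of the quasi-likelihood. They leave open how poor the pilot may be if the algorithm is still to reach an efficient estimator quickly.

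Two lines of work bear on this question. In semiparametric statistics, Cheng [4] counts the Newton steps on a *profile* criterion that suffice for efficiency from a pilot with a polynomial rate. Andresen and Spokoiny [2] prove geometric convergence, up to the statistical error, for alternating maximization. In numerical analysis, eliminating the linear coefficients is known as variable projection [6, 8]. Ruhe and Wedin [12] show that it has essentially the same asymptotic convergence rate as the joint Gauss–Newton method. For a fixed number of parameters, both approach second-order convergence in large samples [10]. Hong, Zach and Fitzgibbon [7] report experiments in which damped joint iterations stall while variable projection does not. We know of no earlier lower bound on the number of steps of the simultaneous spline algorithm.

In this paper, we prove such a bound together with a matching upper bound. We work in the submodel with identity link, Gaussian errors, two index covariates and no linear part, under the smoothness, knot and nondegeneracy conditions of Appendix A.1. From a small but fixed pilot error, the algorithm converges quadratically for a fixed number of steps. It then almost stops for a number of steps that is a power of $n$. This happens although the information is positive, and even when the true regression is linear. We also find the sharp exponent of pilot accuracy that avoids the stall. Variable projection needs only $O(\log\log n)$ steps from the same starts.

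The cause is that each step differentiates the current spline. Such a loss of derivatives in Newton's method is familiar from Moser [9]. Here it amplifies the sampling noise until the noise dominates the estimated information. The main difficulty is to follow the resulting nonlinear oscillation for polynomially many steps without losing more than a constant factor.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the iteration bounds. Section 5 treats the choice of knots and the refitted algorithm, and Section 6 gives an example. Section 7 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2. The single-index model

The GPLSIM specifies $g\{E(Y\mid \mathbf X,\mathbf Z)\}=\eta_0(\alpha_0^\top\mathbf X)+\beta_0^\top\mathbf Z$. We consider $n$ independent observations from the special case
$$Y=\eta_0(\alpha_0^\top \mathbf X)+\varepsilon,\qquad \alpha_0=(1,0)^\top, \tag{2.1}$$
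where $\mathbf X=(X_1,X_2)^\top$ lies in the unit disc and $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$. Either parametrization of [13] may be used:
$$\alpha(\tau)=(\sqrt{1-\tau^2},\tau)^\top\quad\text{or}\quad\alpha(\tau)=(1,\tau)^\top/\sqrt{1+\tau^2}.$$
The true value is $\tau=0$.

For $|\tau|\le1/2$, put $U=\alpha(\tau)^\top\mathbf X$ and $V=\alpha'(\tau)^\top\mathbf X$. Let $f_\tau$ be the density of $U$, and let
$$\eta_\tau(u)=E(Y\mid U=u),\qquad m_\tau(u)=E(V\mid U=u),\qquad \Sigma_\tau(u)=\operatorname{Var}(V\mid U=u).$$
Integrals are over $[-1,1]$, and $\mathbb P_n$ denotes the sample average. By Theorem 3 of [13], the information and the efficient linear statistic are
$$I=\int\Sigma_0f_0\,\eta_0'^2,\qquad \tau^\circ=I^{-1}\mathbb P_n[\varepsilon\,\eta_0'(X_1)\{X_2-m_0(X_1)\}].$$
An estimator within $o_P(n^{-1/2})$ of $\tau^\circ$ is efficient.

## 3. Estimation method

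Let $\mathcal S_n$ be the splines of order $r\ge3$ on $[-1,1]$ with $N$ equal knot intervals. For $s\in\mathcal S_n$, let $\hat\eta_\tau$ and $\hat A_\tau s$ be the least squares spline regressions of $Y$ and of $s'(U)V$ on $U$. Define
$$\hat L_\tau(s)=\mathbb P_n[\{Y-\hat\eta_\tau(U)\}s'(U)V],\qquad \hat Q_\tau(s)=\mathbb P_n\{s'(U)V-\hat A_\tau s(U)\}^2 .$$

Write $(t_j,s_j)$ for the $j$th iterate of $(\tau,\eta)$. In model (2.1), update (5.1) of [13] regresses the current residual on $s_j'(U)V$ and the spline basis. Eliminating the spline block gives the equivalent form
$$\Delta_j=\frac{\hat L_{t_j}(s_j)}{\hat Q_{t_j}(s_j)},\qquad t_{j+1}=t_j+\Delta_j,\qquad s_{j+1}=\hat\eta_{t_j}-\Delta_j\hat A_{t_j}s_j. \tag{3.1}$$
As in Section 5.1 of [13], the initial spline is the best fit at the pilot, $s_0=\hat\eta_{t_0}$. The pilot error is $\delta=|t_0|$. The number of steps needed for efficiency is
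$$T_n=\min\{j:\ |t_i-\tau^\circ|\le n^{-1/2}/\log n\ \text{ for all } i\ge j\}.$$

## 4. Asymptotic properties of the iterations

Conditions (A1) and (A2) in Appendix A.1 concern the design and smoothness. Condition (A3) requires
$$N=n^{\nu+o(1)},\qquad \frac1{2k+3}<\nu<\frac1{2k+1}\quad\text{for an integer } 2\le k\le r-1. \tag{4.1}$$
Condition (A4) is $m_0\not\equiv0$. Condition (A5) says that the noiseless iteration converges exactly quadratically during its first $k$ steps.

There is a constant $\delta_0>0$ such that each of Theorems 1–4 holds with probability tending to one, *simultaneously for all pilots with $\delta\le\delta_0$*. The pilot may therefore depend on the data. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $t_0$ or the step number.

### 4.1. A general upper bound

**Theorem 1.** *Under Conditions (A1)–(A3), all iterates are well defined and, for every $j\geq 0$,*
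$$T_n\le j+C(N|t_j|+\log\log n).$$
*In particular, $T_n\lesssim N\delta+\log\log n$.*

Thus a pilot of fixed accuracy does eventually yield an efficient estimator. The bound corresponds to moving the index by about one knot spacing per step.

### 4.2. The length of the stall

Let $\sigma=(N/n)^{1/2}$ and
$$K_1=N^{k+1}\sigma\,\delta^{2^k-1},\qquad K_2=\frac{\delta}{N^k\sigma}.$$
Write $K_-=\min(K_1,K_2)$ and $K_+=\max(K_1,K_2)$.

**Theorem 2.** *Under Conditions (A1)–(A5), if $K_-\ge\log\log n$, then*
$$T_n\asymp\Lambda_n:=K_-^2\{1+\log(K_+/K_-)\}.$$
*Moreover, $|t_j|\asymp\delta^{2^j}$ for $j\le k$, whereas for $k<j\le cK_-^2$,*
$$|t_j|\asymp\delta^{2^k},\qquad |t_{j+1}-t_j|+\|s_{j+1}-s_j\|_2\lesssim\delta^{2^k}/K_-. \tag{4.2}$$

For fixed $\delta>0$, $K_-$ grows like a power of $n$. By (4.2), successive iterates then agree to within $o(1)$ while the index error stays bounded away from zero. The algorithm appears to have converged, but stopping there gives an inconsistent estimator. If also $N\asymp n^{1/(2k+2)}$, then $T_n\asymp N$, so the order in Theorem 1 is attained.

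### 4.3. The threshold for the pilot

Define
$$a^*=\min\left\{\frac{(2k+3)\nu-1}{2^{k+1}-2},\ \frac{1-(2k+1)\nu}{2}\right\}>0.$$

**Theorem 3.** *Assume Conditions (A1)–(A5).*

(i) *If $a>a^*$ is fixed and $\delta\le n^{-a}$, then $T_n\lesssim\log\log n$.*

(ii) *If $0\le a<a^*$ and $\delta=n^{-a+o(1)}$, then $T_n=n^{e(a)+o(1)}$, where*
$$e(a)=\min\{(2k+3)\nu-1-(2^{k+1}-2)a,\ \ 1-(2k+1)\nu-2a\}>0.$$

The following informal picture may help in reading the proofs. Let $y_j$ be the size of the noise in $s_j'$, so that $y_0\asymp N\sigma$. The denominator in (3.1) has order $1+y_j^2$, while the numerator hardly sees the noise. Hence
$$|\Delta_j|\asymp\frac{|t_j|}{1+y_j^2},\qquad y_{j+1}\asymp N|\Delta_j|\,y_j.$$
In the setting of Theorem 2, the noise first exceeds one at step $k$. It then alternates between the levels $K_1$ and $K_2$, and both make the steps short.

## 5. Computational algorithm

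### 5.1. Knots selection

Formula (5.3) of [13] takes $N\asymp n^{1/(2r)}\log n$. This satisfies (4.1) with $k=r-1$ and gives
$$a^*=\frac1{2r(2^r-2)}.$$
For fixed $\delta\in(0,\delta_0]$ we have $K_1^2\asymp N(\log n)^{2r}$ and $K_2^2\asymp N(\log n)^{-2r}$. Under the conditions of Theorem 2,
$$T_n\asymp n^{1/(2r)}(\log n)^{1-2r}\log\log n.$$
Up to logarithms, this choice of knots realizes the worst case allowed by Theorem 1.

### 5.2. Refitting the spline

Replace the last equation of (3.1) by $s_{j+1}=\hat\eta_{t_{j+1}}$. This is Kaufman's form of variable projection [8, 12].

**Theorem 4.** *Under Conditions (A1)–(A3), the refitted algorithm has $T_n\lesssim\log\log n$.*

This is the behavior expected from [4] and [10]. We include it to show that the stall comes from the simultaneous update.

## 6. An example

Let $\eta_0(u)=u$, and let $\mathbf X$ have density
$$\frac{1+\kappa x_1x_2}{2\pi\sqrt{1-x_1^2-x_2^2}} \tag{6.1}$$
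on the unit disc, where $\kappa\in(0,2)$ is transcendental, say $\kappa=\log 2$. The regression function belongs to $\mathcal S_n$, so it has no spline approximation error.

**Proposition 1.** *This example satisfies Conditions (A1), (A2) and (A4), and it satisfies (A5) for every $k$.*

The pilot recommended in [13] is the best fitting of $B$ independent uniform directions, with $B=200$ suggested.

**Corollary 1.** *In this example, use that pilot and $N\asymp n^{1/(2r)}\log n$. Let $B\to\infty$ with $B=n^{a+o(1)}$. Then $T_n=O_P(\log\log n)$ if $a>a^*$, and*
$$T_n=n^{1/(2r)-(2^r-2)a+o_P(1)}\qquad\text{if } 0\le a<a^*.$$
*For fixed $B$, the last display holds with $a=0$ on an event of probability at least $1-e^{-cB}$.*

## 7. Conclusions and discussions

Under our conditions, the pilot for simultaneous Fisher scoring can be weakened from $n^{-1/2}$ to $n^{-a}$ for any $a>a^*$. Any smaller exponent costs polynomially many steps, and refitting the spline removes this cost.

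The results concern the algorithm and do not contradict the theorems of [13] about the maximizer. They are asymptotic and the exponents are small, so they are also compatible with the fast convergence reported there for a handful of knots.

A lower bound in the submodel (2.1) rules out a fast general guarantee for the GPLSIM. The upper bounds are proved only for that submodel. We have not treated other links, more covariates, damped steps, or the boundary cases $\nu=1/(2k+1)$ and $a=a^*$.

## Appendix

Put $\bar\sigma=\sigma(\log n)^{1/2}$. We write $\|\varphi\|_2$ for the $L^2[-1,1]$ norm and
$$[\varphi]^2=\int(1-u^2)\varphi'(u)^2\,du.$$
Positive constants $c,C$ may change from line to line. The sample size is large, and $\delta_0$ is chosen after the other constants. All $o(\cdot)$ terms are uniform over the pilots under consideration.

### A.1. Assumptions

Define
$$\lambda=\frac1{2I}E\{\eta_0'(X_1)\eta_0''(X_1)\operatorname{Cov}(X_2^2,X_2\mid X_1)\},$$
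$$\psi(u)=\tfrac12\{\eta_0''(u)E(X_2^2\mid X_1=u)-u\eta_0'(u)\},$$
and, recursively,
$$\phi_0=-m_0\eta_0',\qquad \mu_j=\lambda+\frac1I\int\Sigma_0f_0\eta_0'\phi_j',\qquad \phi_{j+1}=\phi_0+\frac{\psi+m_0\phi_j'}{\mu_j}. \tag{A.1}$$

- **(A1)** $\mathbf X$ has density $(1-\|\mathbf x\|^2)^{-1/2}p(\mathbf x)$, where $p$ is positive and $C^\infty$ on the closed unit disc.
- **(A2)** $\eta_0$ is $C^\infty$ on $[-1,1]$ and is not constant.
- **(A3)** The number of knot intervals satisfies (4.1).
- **(A4)** $m_0$ is not identically zero.
- **(A5)** $\mu_0,\dots,\mu_{k-1}$ are nonzero.

The first factor in (A1) gives every index a density bounded away from zero and infinity on $[-1,1]$, as Condition (C3) of [13] asks. We therefore do not transform the index before placing the knots. Condition (A3) implies
$$N^2\bar\sigma\to0,\qquad N^{-r}=o(\sigma),\qquad N\bar\sigma^2=o(n^{-1/2}/\log n). \tag{A.2}$$
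These relations are used throughout.

### A.2. Population quantities

Let $B_i$ be the B-splines multiplied by $N^{1/2}$. We identify a spline $s$ with its coefficient vector in this basis, and write $\|s\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. We use three standard facts [5]. First, $\|s\|\asymp\|s\|_2$. Second, $[s]\lesssim N\|s\|$. Third, there is a linear map $\Pi$ into $\mathcal S_n$ with
$$\|\Pi\varphi-\varphi\|_\infty+N^{-1}\|(\Pi\varphi-\varphi)'\|_\infty\lesssim N^{-r}\|\varphi\|_{C^r}. \tag{A.3}$$

Write $\mathbf X=U\alpha+\sqrt{1-U^2}\cos\vartheta\,\alpha^\perp$, where $\alpha^\perp$ is a unit vector orthogonal to $\alpha=\alpha(\tau)$. By (A1), the density of $(U,\vartheta)$ on $[-1,1]\times[0,\pi]$ is $p$ evaluated at the corresponding point. Hence
$$f_\tau\asymp1,\qquad V^2\lesssim1-U^2,\qquad\Sigma_\tau(u)\asymp1-u^2.$$
The integral over $\vartheta$ of a smooth function of $\mathbf X$ is even in $\sqrt{1-u^2}$. A smooth function that is even in one variable is a smooth function of its square and the other variables [15]. Thus $f_\tau,m_\tau,\Sigma_\tau,\eta_\tau$ are jointly $C^\infty$ in $(\tau,u)$. So is
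$$h_\tau(u)=-\tau^{-1}f_\tau(u)\operatorname{Cov}(Y,V\mid U=u),$$
because the covariance vanishes at $\tau=0$. The functions $m_\tau,\Sigma_\tau,h_\tau$ vanish at $u=\pm1$.

Since $X_1=U-\tau V-\tau^2U/2+O(|\tau|^3)$, Taylor's formula gives $h_0=\Sigma_0f_0\eta_0'$ and
$$\eta_\tau=\eta_0-\tau m_\tau\eta_0'+\tau^2\psi+O(|\tau|^3),\qquad \int(\Sigma_\tau f_\tau\eta_0'-h_\tau)\eta_0'=I\lambda\tau+O(\tau^2). \tag{A.4}$$
By joint smoothness, the first expansion holds in every $C^l$ norm, and $|h_\tau-\Sigma_\tau f_\tau\eta_0'|\lesssim|\tau|(1-u^2)$.

Let $A_\tau\varphi$ be the $L^2(f_\tau)$ projection of $m_\tau\varphi'$ on $\mathcal S_n$. Put
$$Q_\tau(\varphi)=E\{\varphi'(U)V-A_\tau\varphi(U)\}^2=\int\Sigma_\tau f_\tau\varphi'^2+\int(m_\tau\varphi'-A_\tau\varphi)^2f_\tau,$$
$$\ell_\tau(\varphi)=\int h_\tau\varphi'=-\int h_\tau'\varphi.$$
The preceding bounds and the Cauchy–Schwarz inequality yield
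$$\begin{gathered}\|A_\tau\varphi\|\lesssim[\varphi],\qquad Q_\tau(\varphi)\asymp[\varphi]^2,\\ |\ell_\tau(\varphi)|\lesssim\min(\|\varphi\|_2,[\varphi]),\qquad \ell_\tau(\varphi)^2\le(I+C|\tau|)Q_\tau(\varphi).\end{gathered} \tag{A.5}$$
Let $Q_\tau(\cdot,\cdot)$ be the associated bilinear form. If $\varphi$ is bounded in $C^{r+1}$, then (A.3) and integration by parts give
$$Q_\tau(\varphi)=\int\Sigma_\tau f_\tau\varphi'^2+O(N^{-2r}),\qquad |Q_\tau(\varphi,\chi)|\lesssim\|\chi\|_2+N^{-1}[\chi]. \tag{A.6}$$
Moving the projection onto the smooth factor $h_{\tau'}'/f_\tau$ and integrating by parts gives, for $s\in\mathcal S_n$,
$$\ell_{\tau'}(A_\tau s)=-\int h_{\tau'}'m_\tau s'+O(N^{-r}[s])=O(\|s\|). \tag{A.7}$$

**Lemma A.1.** *On $\mathcal S_n$, write $A_\tau s=N\mathbf M_\tau s$ and $Q_\tau(s)=N^2\langle s,\mathbf W_\tau s\rangle$ with $\mathbf W_\tau$ symmetric. In operator norm, both matrices are bounded and Lipschitz in $\tau$, uniformly in $N$, and*
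$$\|\mathbf M_\tau+\mathbf M_\tau^\top\|+\|\mathbf M_\tau\mathbf W_\tau-\mathbf W_\tau\mathbf M_\tau\|\lesssim N^{-1}.$$
*Under (A4), for $|\tau|\le c$, at least $cN$ singular values of $\mathbf M_\tau$ exceed $c$.*

*Proof.* Drop the subscript $\tau$. Let $\mathbf G,\mathbf S,\mathbf H$ have entries
$$\int B_iB_{i'}f,\qquad N^{-1}\int B_iB_{i'}'\,mf,\qquad N^{-2}\int B_i'B_{i'}'(\Sigma+m^2)f.$$
Then $\mathbf M=\mathbf G^{-1}\mathbf S$ and $\mathbf W=\mathbf H-\mathbf S^\top\mathbf G^{-1}\mathbf S$. The three matrices are banded, their entries are bounded and Lipschitz in $\tau$, and $\mathbf G^{-1}$ is bounded. Integration by parts gives $\|\mathbf S+\mathbf S^\top\|\lesssim N^{-1}$.

Away from the two ends, the B-splines are translates of one function. Up to $O(N^{-1})$, each entry is then a constant depending on $i-i'$, times the value of the weight at the $i$th knot. Convolutions commute, so the pairwise commutators of $\mathbf G,\mathbf S,\mathbf H$ have entries $O(N^{-1})$ there. Within a bounded number of rows of either end, the entries of $\mathbf S$ and $\mathbf H$ are themselves $O(N^{-1})$, because their weights vanish at $\pm1$. The three commutators are banded, so they have norm $O(N^{-1})$. The same follows with $\mathbf G^{-1}$ in place of $\mathbf G$, which proves the display.

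The constant on the first off-diagonal of $\mathbf S$ is, up to sign, the derivative at $1$ of the centered cardinal B-spline of order $2r$. It is nonzero. Under (A4), the squared Frobenius norms of $\mathbf S$ and $\mathbf M$ are therefore at least $cN$ for small $\tau$. Since $\mathbf M$ is bounded, the last assertion follows. ∎

### A.3. Sample quantities and a single step

**Lemma A.2.** *With probability tending to one, $|\tau^\circ|\le\bar\sigma$ and the following hold for all $|\tau|\le1/2$ and $s\in\mathcal S_n$.*

(i) *$\|\hat\eta_\tau-\Pi\eta_\tau\|\lesssim\sigma$. Under (A4), also $\|\mathbf M_\tau(\hat\eta_\tau-\Pi\eta_\tau)\|\ge c\sigma$ for $|\tau|\le c$.*

(ii) *$\|\hat A_\tau s-A_\tau s\|+|\hat L_\tau(s)+\tau\ell_\tau(s)|\lesssim\bar\sigma[s]$, and $|\hat Q_\tau(s)-Q_\tau(s)|\lesssim\bar\sigma[s]^2$.*

(iii) *$|\hat L_\tau(s)+\tau\ell_\tau(s)-I\tau^\circ|\lesssim\bar\sigma(|\tau|+[s-\eta_0]+N\bar\sigma)$.*

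*Proof.* The bound on $\tau^\circ$ follows from Chebyshev's inequality. We first prove the rest for fixed $\tau$, outside an event of probability $O(n^{-D})$ with $D$ arbitrary. Put $\xi=Y-\eta_\tau(U)$.

For a knot interval $\mathcal I$ with left end $u_{\mathcal I}$, let $\varpi=\sup_{\mathcal I}(1-u^2)^{1/2}$. Consider the variables
$$N^{1/2}1\{U\in\mathcal I\}\{N(U-u_{\mathcal I})\}^i(V/\varpi)^{i'},\qquad 0\le i<r,\quad i'\in\{0,1\}.$$
Both $F=s(U)$ and $F=s'(U)V$ are linear combinations of these. Let $|F|_*$ denote $\|s\|$ and $[s]$, respectively. On the middle half of $\mathcal I$ we have $1-u^2\asymp\varpi^2$. By equivalence of norms on polynomials, the vector of coefficients therefore has norm $O(|F|_*)$.

The product of two of the variables is $O(N)$ and has variance $O(N)$. It vanishes if the intervals differ. The product of one of them with $\xi$ satisfies Bernstein's moment condition with variance $O(1)$ and scale $O(N^{1/2})$. Bernstein's inequality, followed by Cauchy–Schwarz over the intervals, gives
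$$|(\mathbb P_n-E)F_1F_2|\lesssim\bar\sigma|F_1|_*|F_2|_*,\qquad |(\mathbb P_n-E)\xi F|\lesssim\bar\sigma|F|_*. \tag{A.8}$$
In particular, the sample Gram matrix $\hat{\mathbf G}$ has eigenvalues of order one. The bounds for $\hat A_\tau$ and $\hat Q_\tau$ follow from (A.8) and the normal equations.

The spline $\hat\eta_\tau-\Pi\eta_\tau$ is the sample projection of $\xi+O(N^{-r})$. Given the $U_i$, the $\xi_i$ are independent, centered and uniformly sub-Gaussian. A $1/2$-net of the unit sphere in dimension $N+r-1$ shows that their projection has sample norm $O(\sigma)$, except with probability $e^{-N}$.

Given the $\mathbf X_i$, the vector $\hat\eta_\tau$ is Gaussian with covariance $(n\hat{\mathbf G})^{-1}$. Translating a centered ball does not increase its centered Gaussian measure [1]. By Lemma A.1, $\|\mathbf M_\tau(\hat\eta_\tau-\Pi\eta_\tau)\|^2$ thus stochastically dominates $cn^{-1}\chi^2_d$ with $d\ge cN$. Since $P(\chi_d^2\le d/2)\le e^{-cd}$, part (i) follows.

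We have $E\{\xi s'(U)V\}=-\tau\ell_\tau(s)$. Writing $Y-\hat\eta_\tau(U)=\xi+(\eta_\tau-\hat\eta_\tau)(U)$ and using (A.8) and (i) completes (ii).

By linearity and (ii), it suffices to prove (iii) for $s=\Pi\eta_0$. Put
$$F=s'(U)V-\Pi(m_\tau\eta_0')(U)=\eta_0'(U)\{V-m_\tau(U)\}+O(N^{1-r}).$$
The normal equations give
$$\hat L_\tau(s)=\mathbb P_n\xi F+\mathbb P_n(\eta_\tau-\Pi\eta_\tau)(U)F+\mathbb P_n(\Pi\eta_\tau-\hat\eta_\tau)(U)F.$$
The variable $\xi F$ has mean $-\tau\ell_\tau(s)$. It differs from the summand of $I\tau^\circ$ by at most $C(1+|\varepsilon|)(|\tau|+N^{1-r})$. Bernstein's inequality therefore gives the required expansion of the first term. Since $E(F\mid U)=O(N^{1-r})$, Hoeffding's inequality and (A.8) bound the other two terms by $C\sigma(\bar\sigma+N^{1-r})\lesssim N\bar\sigma^2$.

Finally, take a union bound over a polynomially fine grid of values of $\tau$. Since $r\ge3$, we have $\|s'\|_\infty+\|s''\|_\infty\lesssim N^2[s]$. On the event $\max_i|Y_i|\le n$, all the sample averages above, divided by the relevant norms of the splines, are Lipschitz in $\tau$ with constants polynomial in $n$. The bounds therefore extend to every $\tau$. ∎

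The proofs of the theorems are deterministic on this event. Abbreviate $\mathbf M_j=\mathbf M_{t_j}$, $\mathbf W_j=\mathbf W_{t_j}$ and $\hat Q_j=\hat Q_{t_j}(s_j)$. For $t_j\neq0$, put
$$\hat\ell_j=-\hat L_{t_j}(s_j)/t_j,\qquad \omega_j=\hat\ell_j/\hat Q_j.$$
Then $\Delta_j=-\omega_jt_j$ and $t_{j+1}=(1-\omega_j)t_j$.

**Lemma A.3.** *There is $c_0>0$ such that, if $|t_j|+\|s_j-\eta_0\|_2\le c_0$, step (3.1) is defined and has the following properties.*

(i) *$1\lesssim[s_j]\lesssim N$, and*
$$|\Delta_j|+\|s_{j+1}-\eta_0\|_2\lesssim|t_j|+\bar\sigma,\qquad[s_{j+1}]\lesssim1+N|t_j|/[s_j].$$

(ii) *If $|t_j|\ge\bar\sigma^{1/2}$, then $\omega_j\asymp[s_j]^{-2}$ and $|t_{j+1}|\le(1-\omega_j/3)|t_j|$.*

(iii) *If $[s_j-\eta_0]\le1$, then*
$$|t_{j+1}-\tau^\circ|\lesssim(|t_j|+\bar\sigma)(|t_j|+[s_j-\eta_0]+N\bar\sigma).$$

*For $\delta\le\delta_0$, the hypothesis holds at every step.*

*Proof.* By (A.5), $\ell_{t_j}(s_j)=I+O(c_0)$. Hence $[s_j]\gtrsim1$ and $\hat Q_j\asymp[s_j]^2$. Also $[s_j]\lesssim N\|s_j\|\lesssim N$. Lemma A.2(ii) gives
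$$|\Delta_j|\,[s_j]\lesssim|t_j|/[s_j]+\bar\sigma.$$
Together with $\|\hat A_{t_j}s_j\|\lesssim[s_j]$ and Lemma A.2(i), this proves (i).

If $|t_j|\ge\bar\sigma^{1/2}$, then $\hat\ell_j=\ell_{t_j}(s_j)+O(N\bar\sigma^{1/2})$, and the error is $o(1)$. Thus $\omega_j\asymp[s_j]^{-2}$. The last bound in (A.5) gives $\omega_j\le3/2$ for small $c_0$. Hence $|1-\omega_j|\le1-\omega_j/3$, proving (ii).

In (iii), both $\hat Q_j$ and $\ell_{t_j}(s_j)$ equal $I+O(|t_j|+[s_j-\eta_0]+\bar\sigma)$. Now apply Lemma A.2(iii).

Finally, (i) and (ii) give $|t_j|\le\max(\delta,C\bar\sigma^{1/2})$ by induction, and then (i) preserves the hypothesis. ∎

Note that $\bar\sigma^{1/2}=o(1/N)$. If $|t_i|\ge1/N$ for all $i\le j$, part (ii) shows that $|t_0|\ge\dots\ge|t_{j+1}|$ and
$$\sum_{i\le j}|\Delta_i|\le3\delta. \tag{A.9}$$

### A.4. Proof of Theorem 1

Put $e_j=N(|t_j|+\bar\sigma)$. By Lemma A.3(i) and (A.3), $e_{j+1}+[s_{j+1}-\eta_0]\lesssim e_j$. By Lemma A.3(iii), there are constants $C_1$ and $c_1\le1/(8C_1)$ such that $e_j\le2c_1$ implies
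$$N|t_{j+2}-\tau^\circ|\le C_1e_j^2,\qquad e_{j+2}\le C_1e_j^2+2N\bar\sigma.$$
Once $N|t_j|\le c_1$, it therefore takes $O(\log\log n)$ steps until $e_i\lesssim N\bar\sigma$ holds permanently. From two steps later on, $|t_i-\tau^\circ|\lesssim N\bar\sigma^2$, which suffices by (A.2).

It remains to reach $N|t_j|\le c_1$. Lemma A.3(i) gives
$$\min([s_j],[s_{j+1}])^2\lesssim1+N|t_j|.$$
If $N|t_j|$ and $N|t_{j+1}|$ both exceed $c_1$, part (ii) gives $N|t_{j+2}|\le N|t_j|-c$. So $O(1+N|t_j|)$ steps suffice. ∎

### A.5. Growth of the noise

We split $s_j$ into a smooth and a rough part. Using the actual step lengths, define
$$\bar s_0=\eta_{t_0},\qquad \bar s_{j+1}=\eta_{t_j}-\Delta_jm_{t_j}\bar s_j',$$
$$\zeta_j=\bar s_j-\eta_0,\qquad v_j=s_j-\Pi\bar s_j,\qquad y_j=N\|v_j\|.$$

**Lemma A.4.** *Assume (A1)–(A4) and $N\delta\ge\log\log n$. Fix an integer $J$, on which constants may depend. Suppose that $j\le J$ and $|t_i|\ge1/N$ for all $i\le j$. Then*
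$$y_0\asymp N\sigma,\qquad y_{j+1}\asymp\frac{N|t_j|y_j}{1+y_j^2},\qquad \|\mathbf M_{j+1}v_{j+1}\|\ge c\|v_{j+1}\|. \tag{A.10}$$
*In every $C^l$ norm,*
$$\zeta_{j+1}=t_j^2\psi-t_{j+1}m_{t_j}\eta_0'-\Delta_jm_{t_j}\zeta_j'+O(|t_j|^3). \tag{A.11}$$
*If also $y_j\le1$, then*
$$t_{j+1}=t_j\{\lambda t_j+\ell_0(\zeta_j)/I+O(t_j^2+\|\zeta_j\|_{C^1}^2+y_j^2)+o(|t_j|)\}. \tag{A.12}$$

*Proof.* Equation (A.11) follows from (A.4). It shows that $\zeta_j=O(\delta)$ in every $C^l$ norm.

We prove (A.10) by induction, along with $y_j/(N\sigma)\to\infty$ for $j\ge1$. Lemma A.2(i) gives $y_0\asymp N\sigma$ and $\|\mathbf M_0v_0\|\ge c\|v_0\|$. At step $j$, the bound $\|\mathbf M_jv_j\|\ge c\|v_j\|$ and (A.5) give $[v_j]\asymp y_j$. By Lemma A.3,
$$[s_j]\asymp1+y_j,\qquad|\Delta_j|\asymp|t_j|/(1+y_j^2).$$
Subtracting the two recursions and using Lemma A.2 and (A.3), we get
$$v_{j+1}=-N\Delta_j(\mathbf M_jv_j+\mathbf r_j),\qquad N\|\mathbf r_j\|\lesssim\sigma/|\Delta_j|+\bar\sigma(1+y_j)+N^{1-r}.$$
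The last two terms are $o(y_j)$, since $y_j\gtrsim N\sigma$. So is the first, for the following reasons.

- If $y_j\le1$, then $|\Delta_j|y_j/\sigma\asymp N|t_j|\cdot y_j/(N\sigma)$. The first factor diverges for $j=0$ and the second for $j\ge1$, while both are bounded below.
- If $y_j>1$, then $y_j\lesssim N$ gives $|\Delta_j|y_j/\sigma\gtrsim1/(N^2\sigma)\to\infty$.

Hence $\|\mathbf r_j\|=o(\|v_j\|)$. It follows that $y_{j+1}\asymp N|\Delta_j|y_j$ and $y_{j+1}/(N\sigma)\to\infty$.

Put $\mathbf u=\mathbf M_jv_j+\mathbf r_j$. By Lemma A.1,
$$\|\mathbf M_{j+1}\mathbf u\|\,\|v_j\|\ge-\langle\mathbf M_{j+1}\mathbf u,v_j\rangle\ge\|\mathbf u\|^2-\{C|\Delta_j|+o(1)\}\|\mathbf u\|\,\|v_j\|.$$
So the ratio $\|\mathbf M_jv_j\|/\|v_j\|$ falls by at most $C|\Delta_j|+o(1)$ in one step. By (A.9), it stays bounded below. This completes the induction.

For (A.12), note that $[s_j-\bar s_j]+N\|s_j-\bar s_j\|_2\lesssim y_j$. From (A.5), (A.6) and Lemma A.2(ii),
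$$\hat Q_j=\int\Sigma_{t_j}f_{t_j}\bar s_j'^2+O(y_j^2+y_j/N+\bar\sigma),\qquad \hat\ell_j=\ell_{t_j}(\bar s_j)+O(y_j/N+\bar\sigma/|t_j|).$$
Here $y_j/N\le y_j^2+t_j^2$ and $\bar\sigma/|t_j|\le N^2\bar\sigma|t_j|=o(|t_j|)$. Insert $\bar s_j=\eta_0+\zeta_j$ and (A.4) into $t_{j+1}=t_j(\hat Q_j-\hat\ell_j)/\hat Q_j$. ∎

### A.6. Proof of Theorem 2

**Step 1: the first $k$ steps.** Observe that $N\delta\ge N\delta^{2^k}=K_1K_2\ge(\log\log n)^2$. We claim that, for $j\le k$ and in every $C^l$ norm,
$$|t_j|\asymp\delta^{2^j},\qquad y_j\asymp N^{j+1}\sigma\delta^{2^j-1},\qquad \zeta_j=t_j\{\phi_j+O(\delta)+o(1)\}.$$
This is true for $j=0$. If it holds up to some $j<k$, then $N|t_j|\to\infty$ and $y_j/|t_j|\lesssim1/K_2\to0$. By (A.12),
$$t_{j+1}=t_j^2\{\mu_j+O(\delta)+o(1)\}.$$
Since $\mu_j\ne0$, equations (A.1), (A.10) and (A.11) give the claim for $j+1$. In particular,
$$y_k\asymp K_1,\qquad N|t_k|\asymp K_1K_2,\qquad\|\mathbf M_kv_k\|\ge c\|v_k\|. \tag{A.13}$$

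**Step 2: the oscillation.** The derivatives of $\bar s_j$ are controlled only for boundedly many steps, so we now use a different splitting. For $j\ge k$, define
$$w_k=v_k,\qquad w_{j+1}=-\Delta_j\hat A_{t_j}(s_j-\Pi\eta_{t_j}),\qquad b_j=N\|w_j\|.$$
Give $j$ the level $K_1$ if $j-k$ is even, and $K_2$ otherwise. Call the parity class of level $K_-$ *low* and the other *high*, breaking a tie arbitrarily. Let $P_j^-$ and $P_j^+$ be the products of $1-\omega_i$ over the low and the high $i\in[k,j)$, respectively.

**Lemma A.5.** *There is $c_2>0$ with the following property. Suppose that $k\le J\le c_2N$ and $1\le b_j\le N|t_j|$ for $k\le j\le J$. Then $\omega_j\asymp b_j^{-2}$ and $1-\omega_j\asymp1$ for these $j$. For $k\le j\le J+1$,*
$$b_j\asymp\begin{cases}K_-P_j^+,&j\text{ low},\\ K_+P_j^-,&j\text{ high},\end{cases}\qquad N|t_j|\asymp K_-K_+P_j^-P_j^+. \tag{A.14}$$
*The constants do not depend on $J$.*

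*Proof.* Let $d_j=N^{-1}+|\Delta_{j-1}|+|\Delta_j|$. By (A.9), $\sum_{j=k}^Jd_j\le c_2+6\delta$, which may be taken as small as we wish.

By (A.3) and Lemma A.2, $\|\hat A_\tau\Pi\eta_\tau-\Pi(m_\tau\eta_\tau')\|\lesssim N^{-1}$, so $[\hat A_\tau\Pi\eta_\tau]\lesssim1$. Also $s_{j+1}=\hat\eta_{t_j}-\Delta_j\hat A_{t_j}\Pi\eta_{t_j}+w_{j+1}$. Therefore
$$[s_j-\Pi\eta_{t_j}-w_j]\lesssim d_j \tag{A.15}$$
for $j>k$. For $j=k$ this holds because $\bar s_k-\eta_{t_k}=O(|\Delta_{k-1}|)$ in $C^r$.

Put $\rho_j=b_{j+1}/(N|\Delta_j|b_j)$. Since $b_j\ge1$, (A.15) and Lemma A.2(ii) allow us to choose unit vectors $\mathbf x_j$, with $w_j=\pm\|w_j\|\mathbf x_j$, such that
$$\rho_j\mathbf x_{j+1}=\mathbf M_j\mathbf x_j+O(d_j),\qquad k\le j\le J. \tag{A.16}$$

*The growth factors.* We adapt the classical monotonicity of norm ratios in the power method [11]. For $j<J$, Lemma A.1 and (A.16) give
$$\rho_j=\langle\mathbf x_{j+1},\mathbf M_j\mathbf x_j\rangle+O(d_j)=-\rho_{j+1}\langle\mathbf x_{j+2},\mathbf x_j\rangle+O(d_j+d_{j+1}).$$
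Equivalently,
$$\rho_{j+1}-\rho_j=\tfrac12\rho_{j+1}\|\mathbf x_j+\mathbf x_{j+2}\|^2+O(d_j+d_{j+1}).$$
The $\rho_j$ are bounded above, and $\rho_k\ge c$ by (A.13). As $\sum d_j$ is small,
$$\rho_j\asymp1,\qquad \sum_{k\le j<J}\big(|\rho_{j+1}-\rho_j|+\|\mathbf x_j+\mathbf x_{j+2}\|^2\big)\lesssim1. \tag{A.17}$$

*The information carried by the noise.* Let $q_j=\langle\mathbf x_j,\mathbf W_j\mathbf x_j\rangle$. By (A.5), $\|\mathbf M_j\mathbf x_j\|^2\lesssim q_j$, so $q_j\asymp1$ for $k\le j\le J$. We must exclude a persistent difference between the $q_j$ of the two parities, since it would compound exponentially. For $j\le J-2$, approximate commutation gives
$$\begin{aligned}\rho_jq_{j+1}&=\langle\mathbf W_j\mathbf x_{j+1},\mathbf M_j\mathbf x_j\rangle+O(d_j)\\&=-\rho_{j+1}\langle\mathbf W_j\mathbf x_{j+2},\mathbf x_j\rangle+O(d_j+d_{j+1}).\end{aligned}$$
Consequently,
$$\begin{aligned}q_j-2q_{j+1}+q_{j+2}={}&\langle\mathbf x_j+\mathbf x_{j+2},\mathbf W_j(\mathbf x_j+\mathbf x_{j+2})\rangle\\&+2(\rho_j/\rho_{j+1}-1)q_{j+1}+O(d_j+d_{j+1}).\end{aligned}$$
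Write $D_j=q_{j+1}-q_j$. By (A.17), $\sum|D_{j+1}-D_j|\lesssim1$. Summation by parts then gives $\sum D_j^2\lesssim1$.

Let $\theta_j=\log(q_{j+1}/q_j)$. The identity
$$q_jq_{j+2}-q_{j+1}^2=q_{j+1}(D_{j+1}-D_j)-D_jD_{j+1}$$
shows that $\sum|\theta_{j+1}-\theta_j|\lesssim1$. Since $2\theta_j=\log(q_{j+2}/q_j)-(\theta_{j+1}-\theta_j)$, every sum $\theta_i+\theta_{i+2}+\dots+\theta_{i+2l}$ with indices in $[k,J)$ is $O(1)$.

*The step lengths.* Let $I(\tau)=\ell_\tau(\eta_\tau)$, a smooth function with $I(0)=I$. By (3.1), (A.7) and Lemma A.2,
$$\ell_{t_j}(s_j)=\ell_{t_j}(\hat\eta_{t_{j-1}})-\Delta_{j-1}\ell_{t_j}(\hat A_{t_{j-1}}s_{j-1})=I(t_j)+O(d_j).$$
By (A.15), $[s_j]\lesssim b_j\le N|t_j|$. Hence $\bar\sigma[s_j]/|t_j|\lesssim N\bar\sigma\le N^{-1}$, and
$$\hat\ell_j=I(t_j)+O(d_j).$$
Next, $Q_{t_j}(w_j)=q_jb_j^2$, and (A.6) gives $Q_{t_j}(\eta_{t_j},w_j)=O(b_j/N)$. With (A.15) and Lemma A.2(ii), this yields
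$$\hat Q_j=q_jb_j^2+I+O(|t_j|+d_jb_j^2).$$
Thus $\omega_j\asymp b_j^{-2}$, so $|t_j|\asymp|\Delta_j|b_j^2\le d_jb_j^2$. Therefore
$$\hat Q_j-\hat\ell_j=q_jb_j^2\{1+O(d_j)\},\qquad 1-\omega_j\asymp1.$$

Using $|\Delta_j|=|t_{j+1}|\hat\ell_j/(\hat Q_j-\hat\ell_j)$, we obtain
$$b_jb_{j+1}=N|t_{j+1}|\,\frac{\rho_jI(t_j)}{q_j}\{1+O(d_j)\}.$$
For $j=k$ this gives $b_{k+1}\asymp K_2(1-\omega_k)$. Dividing consecutive identities gives
$$\frac{b_{j+2}}{b_j}=(1-\omega_{j+1})\exp\{-\theta_j+O(|\rho_{j+1}-\rho_j|+d_j+d_{j+1})\}.$$
The exponents have bounded partial sums along each parity class. This proves the first part of (A.14). The second follows from $t_j=t_kP_j^-P_j^+$ and (A.13). ∎

**Step 3: counting the steps.** Let $J^*$ be the first $j\ge k$ at which
$$P_j^+<\tfrac12,\qquad\text{or}\qquad P_j^-<\frac{K_-}{2K_+},\qquad\text{or}\qquad j>c_2N.$$
Before $J^*$, both $K_-P_j^+$ and $K_+P_j^-$ are at least $K_-/2$. For such $j$, (A.14) makes both $b_j$ and $N|t_j|/b_j$ at least $cK_-\ge1$. By induction from (A.13), Lemma A.5 applies with $J=J^*-1$. Hence, for $k\le j<J^*$,
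$$\omega_j\asymp K_-^{-2}\quad(j\text{ low}),\qquad \omega_j\asymp(K_+P_j^-)^{-2}\lesssim K_-^{-2}\quad(j\text{ high}). \tag{A.18}$$

The first relation and $P_{J^*-1}^-\ge K_-/(2K_+)$ give $J^*\lesssim\Lambda_n$. Since $\Lambda_n\le K_-K_+\le N\delta_0$, the third stopping condition is not reached when $\delta_0$ is small.

Between consecutive high indices, $P_j^-$ is multiplied by at most $1-cK_-^{-2}$. Summing a geometric series gives
$$-\log P_{J^*}^+\lesssim K_-^2/(K_+P_{J^*}^-)^2.$$
Under either remaining stopping condition, then, $P_{J^*}^-\lesssim K_-/K_+$ and $P_{J^*}^-P_{J^*}^+<1/2$. With (A.18), these bounds give $J^*\gtrsim\Lambda_n$. The minimality of $J^*$ and (A.14) also give $N|t_{J^*}|\asymp K_-^2$.

Since $|t_{J^*}|\ge1/N$ and $|\tau^\circ|\le\bar\sigma$, we have $T_n>J^*$. Theorem 1 gives $T_n\le J^*+CK_-^2$. Hence $T_n\asymp\Lambda_n$.

Finally, (A.18) gives $|t_j|\asymp|t_k|$ and $|\Delta_j|\lesssim|t_k|/K_-^2$ for $k\le j\le cK_-^2$. For these $j$,
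$$\|s_{j+1}-\eta_{t_j}\|_2\lesssim\sigma+|\Delta_j|b_j\lesssim|t_k|/K_-,$$
where we used $\sigma\le1/N\lesssim|t_k|/K_-$. This proves (4.2). ∎

### A.7. Proof of Theorem 3

Part (ii) follows from Theorem 2, since $K_-^2=n^{e(a)+o(1)}$.

For part (i), choose $\gamma\in(0,\nu)$ such that $\delta$, $N^k\sigma$ and $K_-$ are all at most $n^{-\gamma}$. Let $J=k+\lceil1/\gamma\rceil$. By Theorem 1, we may assume that $N\delta\ge\log\log n$, and it suffices to find $j\le J$ with $|t_j|<1/N$. Suppose there is none, so that Lemma A.4 applies.

Put $z_j=|t_j|+\|\zeta_j\|_{C^{J+1-j}}$, $R_j=z_j/y_j$ and $\Phi_j=R_j+y_j$. By (A.11), (A.12) and $|t_{j+1}|\le|t_j|$,
$$z_j\lesssim\delta,\qquad z_{j+1}\lesssim|t_j|\{z_j+\min(y_j^2,1)\}. \tag{A.19}$$
Combining this with (A.10), separately for $y_j\le1$ and $y_j>1$, gives
$$R_{j+1}\lesssim(R_j+y_j)/N,\qquad y_{j+1}\lesssim N\min(R_j,y_j,\delta).$$
These inequalities imply
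$$\Phi_{j+2}\lesssim\Phi_j,\qquad R_j\lesssim\frac{\delta}{N^{j+1}\sigma}+\delta,\qquad y_j\lesssim N^{j+1}\sigma. \tag{A.20}$$

If $K_2\le n^{-\gamma}$, then (A.20) gives $\Phi_{k-1}\lesssim n^{-\gamma}$.

Otherwise $K_1\le n^{-\gamma}$ and $K_2\ge1/N$, so $N^{j+1}\sigma\le\delta$ for $j\le k-2$. Induction with (A.10) and (A.19) gives
$$z_j\lesssim\delta^{2^j}\quad(j\le k-1),\qquad y_j\lesssim N^{j+1}\sigma\delta^{2^j-1}\quad(j\le k).$$
Thus $y_k\lesssim K_1$. Also $R_k\lesssim\delta$, because $N^{k+1}\sigma\ge1$. Hence $\Phi_k\lesssim n^{-\gamma}$.

In either case, $\Phi_j\lesssim n^{-\gamma}$ at every second index from $k-1$ or $k$ onwards. At those indices, (A.19) gives $|t_{j+1}|\lesssim\Phi_j^2|t_j|\lesssim n^{-2\gamma}|t_j|$. At the others, $|t_j|$ does not increase. Therefore $|t_J|\lesssim n^{-1}$, a contradiction. ∎

### A.8. Proof of Theorem 4

For $s_j=\hat\eta_{t_j}$, Lemma A.2(i) gives
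$$\|s_j-\eta_0\|_2+[s_j-\eta_0]\lesssim|t_j|+N\sigma.$$
For small $|t_j|$, Lemma A.3(iii) therefore gives
$$|t_{j+1}-\tau^\circ|\lesssim(|t_j|+\bar\sigma)(|t_j|+N\bar\sigma).$$
With $e_j=|t_j|+N\bar\sigma$, we get $e_{j+1}\le Ce_j^2+2N\bar\sigma$. After $O(\log\log n)$ steps, $e_j\lesssim N\bar\sigma$ holds permanently. One more step gives $|t_j|\le2\bar\sigma$, and from the next on $|t_j-\tau^\circ|\lesssim N\bar\sigma^2$. ∎

### A.9. Proofs of Proposition 1 and Corollary 1

For the design (6.1),
$$f_0=\tfrac12,\qquad m_0(u)=\tfrac12\kappa u(1-u^2),\qquad \Sigma_0(u)=\tfrac12(1-u^2)-m_0(u)^2.$$
Conditions (A1), (A2) and (A4) are immediate. Also $\lambda=0$, $\psi(u)=-u/2$ and $\mu_j=\int\Sigma_0\phi_j'/\int\Sigma_0$.

Regard $\kappa$ as an indeterminate. As long as (A.1) is defined, $\mu_j\in\mathbb Q(\kappa)$ and $\phi_j$ is a polynomial in $u$ over $\mathbb Q(\kappa)$. We expand the coefficients at $\kappa=0$. Direct integration gives $\phi_0=O(\kappa)$ and $\mu_0=-\kappa/5+O(\kappa^3)$. If the same two relations hold at index $j$, then (A.1) gives
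$$\phi_{j+1}=\frac{5u}{2\kappa}+O(\kappa),\qquad \mu_{j+1}=\frac5{2\kappa}+O(\kappa),$$
$$\phi_{j+2}=-\frac{\kappa u}5+O(\kappa^3),\qquad \mu_{j+2}=-\frac\kappa5+O(\kappa^3).$$
By induction, every $\mu_j$ is a nonzero element of $\mathbb Q(\kappa)$. It has neither a zero nor a pole at a transcendental number. This proves Proposition 1.

The upper bound in Lemma A.2(i) does not use the parametrization, so it holds uniformly over all unit vectors $\alpha$. Combine it with Bernstein's inequality for $\mathbb P_n\xi^2$ on a grid. Uniformly in $\alpha$, the mean squared residual of the spline fit is then
$$1+\alpha_2^2\,E\operatorname{Var}\{(\alpha^{\perp})^\top\mathbf X\mid\alpha^\top\mathbf X\}+O_P(\bar\sigma).$$
The expected variance is bounded away from zero and infinity.

Let $\delta_B$ be the smallest $|\alpha_2|$ among the $B$ directions. On the event $\delta_B\le c\delta_0$, with probability tending to one, the selected pilot satisfies
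$$\delta_B\lesssim\delta\lesssim\delta_B+N^{-1},\qquad\delta\le\delta_0.$$
That event has probability at least $1-e^{-cB}$. Both $B\delta_B$ and its reciprocal are $O_P(1)$, and $a^*<\nu$. Corollary 1 now follows from Theorem 3. ∎

## References

[1] Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] Andresen, A. and Spokoiny, V. (2015). Two convergence results for an alternation maximization procedure. arXiv:1501.01525.

[3] Carroll, R.J., Fan, J., Gijbels, I. and Wand, M.P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92** 477–489.

[4] Cheng, G. (2010). How many iterations are sufficient for semiparametric estimation? arXiv:1009.2111.

[5] de Boor, C. (2001). *A Practical Guide to Splines*, Revised ed. New York: Springer.

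[6] Golub, G.H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* **10** 413–432.

[7] Hong, J.H., Zach, C. and Fitzgibbon, A. (2017). Revisiting the variable projection method for separable nonlinear least squares problems. In *Proc. IEEE Conference on Computer Vision and Pattern Recognition*.

[8] Kaufman, L. (1975). A variable projection method for solving separable nonlinear least squares problems. *BIT* **15** 49–57.

[9] Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20** 265–315.

[10] Osborne, M.R. (2007). Separable least squares, variable projection, and the Gauss–Newton algorithm. *Electron. Trans. Numer. Anal.* **28** 1–15.

[11] Parlett, B.N. (1980). *The Symmetric Eigenvalue Problem*. Englewood Cliffs, NJ: Prentice-Hall.

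[12] Ruhe, A. and Wedin, P.-Å. (1980). Algorithms for separable nonlinear least squares problems. *SIAM Rev.* **22** 318–337.

[13] Wang, L. and Cao, G. (2018). Efficient estimation for generalized partially linear single-index models. *Bernoulli* **24** 1101–1127.

[14] Wang, L. and Yang, L. (2009). Spline estimation of single-index models. *Statist. Sinica* **19** 765–783.

[15] Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* **10** 159–160.

[16] Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *J. Amer. Statist. Assoc.* **97** 1042–1054.
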